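# Hessian Eigenmaps: a short proof of the nullspace theorem by comparing chords with arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Donoho and Grimes that underlies Hessian Eigenmaps. For a manifold $M\subset\mathbb{R}^n$ parametrized locally isometrically by a connected open set in $\mathbb{R}^d$, the theorem says that $\mathcal{H}(f)=\int_M\|H_f^{tan}\|_F^2\,dm$ vanishes exactly when $f$ is an affine function of the parameters.

The proof uses a single scalar function of two points, *squared arc minus squared chord*. This function is nonnegative and has no quadratic term, so it has no cubic term either. Its gradient in one of the two points is twice the difference between tangent and isometric coordinates. The two coordinate systems therefore agree through second order, and they give the same Hessian.

**Keywords:** Manifold Learning; Hessian Eigenmaps; Local Isometry; Tangent Coordinates; Chordal Distance.

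## 1 Introduction

In 2003, Donoho and Grimes [1] showed that the parameters of a locally isometric data manifold can be read off from the nullspace of a quadratic form, even when the parameter space is not convex. The form is built from Hessians taken in coordinates on the tangent planes, which can be estimated from data. The substance of the theorem is that these Hessians equal the ones taken in the unknown parameters.

The arguments known to us reach this equality by computing accelerations of curves or, equivalently, Christoffel symbols. Here we deduce it from two facts: a chord is no longer than its arc, and a nonnegative cubic form is zero. The only tool needed to connect them is Taylor's theorem.

The complete proof, in Appendix A, consists of one short lemma and one paragraph applying it. It uses no result from the works cited.

## 2 Notation and Motivation

Let $\Theta\subset\mathbb{R}^d$ be nonempty and open, let $\psi:\Theta\to\mathbb{R}^n$ be a smooth embedding, and put $M=\psi(\Theta)$. The assumptions are:

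**(A1)** *Local Isometry.* $|D\psi(\theta)v|=|v|$ for all $\theta\in\Theta$ and $v\in\mathbb{R}^d$.

**(A2)** *Connectedness.* $\Theta$ is connected.

In [1], local isometry is phrased through geodesic distances. We check at the end of Appendix A that this phrasing implies (A1).

There are two natural kinds of coordinates on $M$.

- *Isometric coordinates* are the components $\theta_1,\dots,\theta_d$ of $\psi^{-1}$.
- *Tangent coordinates* at $m\in M$ come from orthogonal projection onto the tangent plane. If the columns of the $n\times d$ matrix $J$ are an orthonormal basis of $T_m(M)$, a point $m'\in M$ near $m$ has coordinates $x(m')=J^T(m'-m)$.

A $C^2$ function $f$ on $M$ can be written near $m$ as $f=g\circ x$, with $g$ of class $C^2$ near $0\in\mathbb{R}^d$. Following [1], its *tangent Hessian* is
$$H_f^{tan}(m)=D^2g(0).$$
Changing $J$ conjugates this matrix by an orthogonal one, so its Frobenius norm does not depend on $J$. By (A1), we may take $J=D\psi(\theta)$ at $m=\psi(\theta)$, and we always do.

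With this choice, and after a shift of origin, the two coordinate systems agree to first order at $m$. For their Hessians to coincide, they must also agree at second order.

## 3 The Geodesic Argument

Donoho and Grimes obtain second-order agreement by comparing two curves through $m$. One is a geodesic, and the other is a line in the tangent plane lifted to $M$. They use two facts:

**(G1)** The acceleration of the geodesic is normal to $M$. This is quoted from Riemannian geometry [2].

**(G2)** The acceleration of the lifted line at $m$ is normal to $M$. This is derived by describing $M$ through $n-d$ equations, expanding them to second order, and solving a constrained minimum-norm problem.

The curves then agree through second order, and the Hessians are compared one direction at a time. We will need neither of these facts, and neither curve's acceleration.

## 4 The $\mathcal{H}$-Functional and the Chord Defect

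Let $dm$ be a probability measure on $M$ with strictly positive density. For $f\in C^2(M)$, set
$$\mathcal{H}(f)=\int_M\|H_f^{tan}(m)\|_F^2\,dm .$$

**Theorem 1** (Donoho and Grimes [1]). *Assume (A1) and (A2). Then $\mathcal{H}(f)=0$ if and only if $f$ is a linear combination of $1,\theta_1,\dots,\theta_d$. In particular, the nullspace of $\mathcal{H}$ has dimension $d+1$.*

The proof in Appendix A rests on the *chord defect*
$$E(a,b)=|a-b|^2-|\psi(a)-\psi(b)|^2,\qquad a,b\in\Theta .$$
Differentiating once in $b$ gives
$$\tfrac12\nabla_bE(a,b)=D\psi(b)^T\big(\psi(a)-\psi(b)\big)-(a-b). \tag{1}$$
The first term on the right is the vector of tangent coordinates of $\psi(a)$, based at $\psi(b)$. The second is its vector of isometric coordinates, centered at the same point. So the two systems agree through second order as soon as $E$ vanishes through third order.

**Corollary 2** ([1]). *Assume (A1) and (A2), and fix $m_0\in M$. One can choose $w=(w_1,\dots,w_d)$, with each $w_j$ in the nullspace of $\mathcal H$, whose Jacobian at $m_0$ in tangent coordinates is orthogonal. Every such $w$ equals $\psi^{-1}$ up to a rigid motion.*

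Indeed, by Theorem 1 the $d$-tuples of null functions are exactly those with $w(\psi(\theta))=A\theta+\tau$ for some matrix $A$ and vector $\tau$. At $m_0$ we have $\partial x/\partial\theta=J^TJ=I$, so the Jacobian in question is $A$. $\square$

## 5 Comparison to Normal Coordinates / Christoffel Symbols

Later work on Hessian Eigenmaps includes a discrete theory by Ye and Zhi [3] and a restatement of Theorem 1 by Kim [4], whose proof sketch takes the equality of the Hessian norms as known. Apart from the argument of Section 3, there are two standard ways to supply that equality.

*Normal coordinates.* On any smooth submanifold, tangent coordinates agree with geodesic normal coordinates through second order. See Coifman and Lafon [5, Lemma 6] and, in the language of retractions, Absil and Malick [6]. Our Lemma 3 is the flat case of this known fact. Quoting the fact shortens the proof of Theorem 1, but it moves the whole difficulty into the citation.

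*Christoffel symbols.* The shortest self-contained alternative we know is the classical calculation behind the formula for the Levi-Civita connection [2]. One differentiates the equations $\langle\partial_i\psi,\partial_j\psi\rangle=\delta_{ij}$ to get a linear system for the quantities $\langle\partial_i\partial_j\psi,\partial_k\psi\rangle$. One then permutes the three indices, and adds and subtracts the resulting equations, to see that these quantities vanish.

That calculation is also brief, and our gain over it lies in the work required rather than in the number of lines. We never differentiate the isometry condition, and we have no three-index array, no system to solve, and no polarization step. The sign of one scalar function replaces all of these. The argument also uses less: Lemma 3 needs only that $\psi$ does not increase distances near the base point, and that its derivative is isometric at that one point.

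The ingredients have precedents. Differentiating a squared distance in one endpoint to obtain coordinates is familiar from Synge's world function [7]. Eguchi [8] extracts connections from the third derivatives of a nonnegative two-point function. The fact that squared arc and squared chord differ only at fourth order is used by Belkin and Niyogi [9]. The vanishing of the cubic term at a minimum with zero Hessian is elementary calculus. What is new, to our knowledge, is their combination: positivity gives the fourth-order estimate, and one differentiation of that estimate gives the nullspace theorem.

## 6 Example

Roll a strip onto a cylinder by $\psi(\theta)=(\cos\theta_1,\sin\theta_1,\theta_2)$, $|\theta_1|<\pi$. With $s=a_1-b_1$,
$$E(a,b)=s^2-2+2\cos s=\frac{s^4}{12}+O(s^6).$$
The tangent coordinates of $\psi(a)$ at $\psi(0)$ are $(\sin a_1,a_2)$. They differ from $a$ by $(\sin a_1-a_1,0)=\tfrac12\nabla_bE(a,0)$, as (1) predicts. In particular, the cubic error in Lemma 3 cannot be improved.

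## 7 Discussion

It matters that both ends of the chord are free to move. Consider the map of the plane that rotates each point $a$ about the origin through the angle $a_1$. It has derivative $I$ at the origin and preserves every distance from the origin, yet it has the nonzero quadratic term $a_1(-a_2,a_1)$. Chords from the base point control only the radial part of the quadratic term. Chords between arbitrary nearby points control all of it.

The proof also shows why Theorem 1 needs no convexity. Chords and arcs are compared only inside a small ball, and connectedness enters only when we integrate $D^2(f\circ\psi)=0$.

## A Appendix: Proof of Theorem 1

**Lemma 3.** *Assume (A1). Let $\theta\in\Theta$ and $J=D\psi(\theta)$. Then*
$$J^T\big(\psi(\theta+a)-\psi(\theta)\big)=a+O(|a|^3),\qquad a\to0 .$$

**Proof of Theorem 1.** Put $u=f\circ\psi$, fix $\theta\in\Theta$, and write $f=g\circ x$ in tangent coordinates at $m=\psi(\theta)$. Since $g$ is Lipschitz near $0$, Lemma 3 gives
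$$u(\theta+a)=g\big(a+O(|a|^3)\big)=g(a)+O(|a|^3).$$
Comparing second-order Taylor polynomials, we get
$$H_f^{tan}(\psi(\theta))=D^2u(\theta). \tag{2}$$
As $D^2u$ is continuous and $dm$ has positive density, $\mathcal{H}(f)=0$ if and only if $D^2u\equiv0$. On the connected open set $\Theta$, this holds if and only if $\nabla u$ is constant, that is, if and only if $u$ is affine. Finally, $1,\theta_1,\dots,\theta_d$ are linearly independent because $\Theta$ contains a ball. $\square$

**Proof of Lemma 3.** Translate so that $\theta=0$, and let $a,b$ range over a ball about $0$ contained in $\Theta$. Write $r=|a|+|b|$, and consider the smooth function
$$E(a,b)=|a-b|^2-|\psi(a)-\psi(b)|^2 .$$

1. *$E$ is nonnegative.* By (A1), $\psi$ maps the segment from $a$ to $b$ to an arc of length $|a-b|$, and the chord is no longer than the arc.

2. *$E$ has no Taylor terms of degree at most two at the origin.* We have $\psi(a)-\psi(b)=J(a-b)+O(r^2)$ and $|J(a-b)|=|a-b|$, so $E=O(r^3)$.

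3. *$E$ has no cubic term.* By step 2 that term is $\lim_{t\downarrow0}t^{-3}E(ta,tb)$, which is nonnegative by step 1. It is also odd under $(a,b)\mapsto(-a,-b)$, so it is zero.

All derivatives of $E$ of order at most three therefore vanish at the origin. Taylor's theorem, applied to $\nabla_bE$, now gives
$$J^T\big(\psi(a)-\psi(0)\big)-a=\tfrac12\nabla_bE(a,0)=O(|a|^3). \qquad\square$$

**Remarks.** The proof is complete. The following remarks cover other formulations of the hypotheses.

- *Geodesic distances.* Let $G$ be geodesic distance on $M$. Suppose, as in [1], that $G(\psi(\theta),\psi(\theta'))=|\theta-\theta'|$ for all $\theta'$ near each $\theta$. Near $m=\psi(\theta)$, the manifold is the graph over $T_m(M)$ of a function whose derivative vanishes at $0$. Lifting the segment from $0$ to $x(m')$ to this graph shows that
$$|m'-m|\le G(m,m')\le(1+o(1))\,|x(m')|\le(1+o(1))\,|m'-m|$$
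as $m'\to m$. Put $m'=\psi(\theta+tv)$, divide by $t$, and let $t\downarrow0$. The result is $|D\psi(\theta)v|=|v|$, which is (A1).

- *Sobolev functions.* The appendix of [1] also considers $f$ in the Sobolev space $W_2^2(M)$. By (2), the tangent Hessian is the differential operator $f\mapsto D^2(f\circ\psi)$, which acts on $W^2_{2,\mathrm{loc}}$ through weak derivatives. Thus $\mathcal{H}(f)=0$ means that $D^2u=0$ almost everywhere. A function with zero weak gradient on a connected open set is constant almost everywhere, as one sees by mollifying on balls. Applied to each $\partial_iu$, this gives $\nabla u=c$ for a constant vector $c$. Applied to $u-c\cdot\theta$, it shows that $u$ is affine almost everywhere. The nullspace is unchanged, and no condition on the boundary of $\Theta$ is needed.

- *$C^2$ embeddings.* Suppose that $\psi$ is only $C^2$, and write $\psi(a)=\psi(0)+Ja+Q(a)+o(|a|^2)$ with $Q$ homogeneous quadratic. The limit in step 3 still exists and equals $-2\langle J(a-b),Q(a)-Q(b)\rangle$. This polynomial is nonnegative and odd, hence zero. Its part of degree one in $b$ is $2\langle Jb,Q(a)\rangle$, so $J^TQ=0$. Lemma 3 then holds with error $o(|a|^2)$, which is enough for (2) and for Theorem 1.
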